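# Two-Parameter Flows Have Nearly Minimal Kinetic Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-parameter flows infer population dynamics by sending one Gaussian sample through the flow-matching map of every time marginal. No transport problem is solved, and it has been open how much kinetic energy this costs. We prove that for log-concave marginals the energy is at most 196 times the minimum over all admissible velocity fields. This holds in every dimension, with no assumption on smoothness or conditioning. It follows from a stability theorem: the flow-matching maps of two log-concave measures differ in $L^2$ by at most 14 times their Wasserstein distance. For other marginals the factor grows at most exponentially in an integrated convexity defect, and no transport determined by the marginal can avoid exponential growth. The proof rests on an exact identity for the deterministic flow that plays the role of the Itô isometry.

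## 1. Introduction

### 1.1 Selecting Population Dynamics

**Motivation: Dynamics from snapshots.** A curve of probability measures $(\rho(t))_{t\in[0,T]}$ on $\mathbb R^d$ does not determine how its samples move. Every *admissible* field $u$, meaning a solution of $\partial_t\rho+\nabla\cdot(\rho u)=0$, explains the data. The classical choice is the admissible field $u_{\min}$ that minimizes the kinetic energy
$$\mathcal E(u)=\frac12\int_0^T\|u(\cdot,t)\|_{L^2(\rho(t))}^2\,\mathrm dt .$$
Finding it requires a variational problem for a potential (Neklyudov et al., 2023) or a sequence of optimal transport problems (Terpin et al., 2024).

**Two-parameter flows.** Schwerdtner, Blickhan and Peherstorfer (2026) propose a cheaper selection. For each physics time $t$, flow matching gives a flow $\Phi(a,t,s)$ in sampling time $s\in[0,1]$ from $\nu=\mathcal N(0,\mathrm{Id})$ to $\rho(t)$. Holding the noise $a$ fixed produces trajectories $t\mapsto\Phi(a,t,1)$, whose velocity $u$ is admissible. They show that $u\ne u_{\min}$ in general, and they leave open which base-to-marginal transports lead to low energy, small curl, or a small Lipschitz constant.

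**Example: A rotating Gaussian.** Let $\rho(t)$ be the Gaussian on $\mathbb R^2$ with standard deviations $1$ and $\varepsilon<1$, rotated by the angle $t$. The Lipschitz constant of $u$ is $(1-\varepsilon)/\varepsilon$, while that of $u_{\min}$ is below one. Yet
$$\frac{\mathcal E(u)}{\mathcal E(u_{\min})}=\frac{2(1+\varepsilon^2)}{(1+\varepsilon)^2}<2 ;$$
see Appendix A.1. The energy stays nearly minimal while the regularity of the flow degenerates. We show that this persists for all log-concave marginals.

### 1.2 Our Approach: An Isometry for Deterministic Flows

We compare the flows of two targets that start from the same noise. Their difference accumulates over infinitely many scales of noise, and estimating each scale separately loses a logarithm. For a stochastic sampler, martingale increments at different scales are orthogonal. A deterministic flow has no such increments.

We replace orthogonality by an identity for the Jacobian $J$ of the map between the two flows. In the evolution of $|J+J^{-\top}-2\,\mathrm{Id}|^2$, a nonlinear version of the squared curl, the terms containing the difference of the two Hessians cancel. What remains writes the squared distance between the flows as an integral of quadratic forms in $J-\mathrm{Id}$ and $J^{-1}-\mathrm{Id}$. These forms are nonnegative for log-concave targets. They control the correlation between the flow and an optimal coupling, and convexity then closes the estimate.

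### 1.3 Related Work and Optimal Transport

**Stability of flow maps.** The flow-matching map (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023) is the heat-flow map of Kim & Milman (2012). It is generally not optimal (Lavenant & Santambrogio, 2022). Chewi, Pooladian & Zhang (2025) prove its stability in relative Fisher information.

The closest result to ours is by Chewi, Eichinger & Pooladian (2026). They prove Lipschitz stability in $W_2$ up to a logarithmic factor when one target is regular enough for its map to be Lipschitz. Our bound has no logarithm and needs no Lipschitz bound on either map. It covers, for example, exponential tails, for which no Lipschitz transport from $\nu$ exists. In exchange, we make an assumption on both targets.

**Stability of optimal maps.** For general targets, Brenier maps from a fixed base are Hölder stable (Delalande & Mérigot, 2023). Lipschitz bounds hold with constants that depend on the conditioning of the map (Manole et al., 2024). For Gaussian targets, the Brenier and flow-matching maps from $\nu$ agree. In this case our theorem holds with constant $\sqrt2$, by the matrix inequality of Araki & Yamagami (1981).

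**Stochastic couplings.** Couplings through a common Brownian motion are used by Eldan, Mikulincer & Zhai (2020) and Klartag & Lehec (2025). Alberts, Xu & Ye (2025) show that the resulting distance is topologically equivalent to $W_2$ on compact sets. The use of the Itô isometry in this literature motivates Proposition 2.4.

**Other ideas that we use.** Our convexity step follows the pattern of the HWI inequality (Otto & Villani, 2000). The two dissipation identities for conditional expectations in Appendix B.3 are of the kind used by Klartag & Putterman (2023). Our lower bound quantifies a classical obstruction, a loop that exchanges two points; compare Lavenant (2019).

### 1.4 Summary of Contributions

(a) We prove that the flow-matching map is Lipschitz in its target on the class of all log-concave measures, with a universal constant.

(b) We deduce that two-parameter flows have minimal kinetic energy up to a universal factor, and we bound their curl at every sampling time $s<1$.

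(c) Beyond log-concavity, we show that the worst-case factor is exponential in a convexity defect, both for flow matching and for the best possible transport determined by the marginal.

## 2. Kinetic Energy of Two-Parameter Flows

All measures have finite second moments. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of random vectors and matrices, using the Frobenius product for matrices. Proofs are in Appendix B.

### 2.1 Sampling-Time Flows and the Convexity Defect

For a target $p$, take independent $a\sim\nu$ and $x\sim p$, and set $I_s=(1-s)a+sx$. The flow-matching velocity and its flow are
$$v_p(z,s)=\mathbb E[x-a\mid I_s=z],\qquad \partial_s\Phi_p(a,s)=v_p(\Phi_p(a,s),s),\qquad \Phi_p(a,0)=a .$$
Other monotone scalar schedules only rescale and reparametrize this flow. The two-parameter flow of a curve $\rho$ is $\Phi(a,t,s)=\Phi_{\rho(t)}(a,s)$.

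Let $p_\tau=p*\mathcal N(0,\tau\,\mathrm{Id})$. We define the *convexity defect* of $p$ by
$$\Theta(p)=\int_0^\infty\kappa_p(\tau)\,\mathrm d\tau,\qquad \kappa_p(\tau)=\sup_x\lambda_{\max}\big(\nabla^2\log p_\tau(x)\big)_+ .$$
Integrated Hessian bounds of this type also underlie Lipschitz estimates for $\Phi_p$ (Mikulincer & Shenfeld, 2023; Stéphanovitch, 2026).

The defect is unchanged by translations, dilations and tensor powers. It vanishes for every log-concave measure, including those supported on a subspace. Mixtures of Gaussians with a common covariance $\Sigma\succeq\sigma^2\mathrm{Id}$ and means in a ball of radius $R$ have $\Theta(p)\le R^2/\sigma^2$ (Appendix A.2). If $\Theta(p)<\infty$, then $\Phi_p(\cdot,1)$ is well defined and pushes $\nu$ to $p$ (Lemma B.1).

### 2.2 Stability with Respect to the Marginal

**Theorem 2.1.** *There are constants $L(\Theta)$, with $L(0)=14$ and $L(\Theta)\le c_0e^{c_0\Theta}$ for a universal $c_0$, such that the following holds in every dimension. If $\Theta(p),\Theta(q)\le\Theta$, then*
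$$\|\Phi_p(\cdot,s)-\Phi_q(\cdot,s)\|_{L^2(\nu)}\le L(\Theta)\,s\,W_2(p,q),\qquad s\in[0,1].$$
*In particular, all log-concave $p$ and $q$ satisfy*
$$W_2(p,q)\le\|\Phi_p(\cdot,1)-\Phi_q(\cdot,1)\|_{L^2(\nu)}\le14\,W_2(p,q).$$

The rotating Gaussian shows that 14 cannot be replaced by a number below $\sqrt2$.

### 2.3 Energy and Curl of the Physics-Time Velocity

**Theorem 2.2.** *Let $\rho$ be a narrowly continuous curve with $\mathcal E(u_{\min})<\infty$ and $\Theta(\rho(t))\le\Theta$ for all $t$.*

*(i) The map $t\mapsto\Phi(\cdot,t,1)\in L^2(\nu)$ is absolutely continuous. The field*
$$u(x,t)=\mathbb E[\partial_t\Phi(a,t,1)\mid\Phi(a,t,1)=x]$$
*is admissible, and for almost every $t$,*
$$\|u(\cdot,t)\|_{L^2(\rho(t))}\le\|\partial_t\Phi(\cdot,t,1)\|_{L^2(\nu)}\le L(\Theta)\,\|u_{\min}(\cdot,t)\|_{L^2(\rho(t))}.$$
*For log-concave marginals, $\mathcal E(u)\le196\,\mathcal E(u_{\min})$.*

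*(ii) Suppose that the marginals are log-concave and that $\Phi$ is a $C^2$ family of diffeomorphisms. Define $u(\cdot,t,s)$ by $\partial_t\Phi=u\circ\Phi$, and let $\rho_I(t,s)$ be the law of $\Phi(a,t,s)$. Then, for $0<s<1$ and almost every $t$,*
$$\|\nabla u-\nabla u^\top\|_{L^2(\rho_I(t,s))}\le\frac{20\,s}{1-s}\,\|u_{\min}(\cdot,t)\|_{L^2(\rho(t))}.$$

When $\Phi(\cdot,t,1)$ is injective, the field in (i) is the physics-time velocity of Schwerdtner et al. Part (i) assumes no differentiability of $\Phi$ in $t$. The rate $(1-s)^{-1}$ in (ii) cannot be improved (Appendix A.1).

### 2.4 Beyond Flow Matching: A Lower Bound for Every Transport

Call a *transport rule* any assignment $p\mapsto\Psi_p$ with $\Psi_p\sharp\nu=p$. Flow matching, Brenier maps and triangular maps are examples. Under any rule, all samples return to their starting points when the marginal returns to its initial value. This can be very expensive.

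**Theorem 2.3.** *Let $d\ge2$, $R\ge2$, $e_t=(\cos t,\sin t,0,\dots,0)$, and*
$$\rho(t)=\tfrac12\mathcal N(Re_t,\mathrm{Id})+\tfrac12\mathcal N(-Re_t,\mathrm{Id}),\qquad t\in[0,\pi].$$
*Then $\Theta(\rho(t))\le R^2$ and $\mathcal E(u_{\min})\le\pi R^2/2$. Every transport rule whose trajectories $x_t=\Psi_{\rho(t)}(a)$ are absolutely continuous satisfies*
$$\frac12\,\mathbb E\int_0^\pi|\partial_tx_t|^2\,\mathrm dt\ge\frac{e^{R^2/2}}{16R}-\frac\pi2 .$$

For invertible transports the left-hand side is $\mathcal E(u)$. Thus, for large $\Theta$, every such rule has a worst-case energy ratio of at least $e^{\Theta/3}$. By Theorem 2.2, flow matching is optimal up to the constant in the exponent.

### 2.5 Ingredients of the Stability Estimate

Call $p$ *regular* if it has a smooth positive density and finite moments of all orders, and if
$$\nabla^2\log p_\tau(x)=-(1+\tau)^{-1}\mathrm{Id}+O\big((1+\tau)^{-2}\big)$$
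uniformly in $x$ and $\tau\ge0$. Regularity only serves to justify computations. In this subsection $p$ and $q$ are regular and centered, with $\Theta(p),\Theta(q)\le\Theta$.

**Noise-level coordinates.** Put $\sqrt\tau=(1-s)/s$ and $r=\log\tau$. A dot denotes $\mathrm d/\mathrm dr$ at fixed $a$, and integrals in $r$ run over $\mathbb R$ unless indicated. Write $p_\tau=e^{-V_p}$ and $q_\tau=e^{-V_q}$. The variables $X_\tau=\Phi_p(a,s)/s\sim p_\tau$ and $Y_\tau=\Phi_q(a,s)/s\sim q_\tau$ solve
$$\dot X=\tfrac\tau2\nabla V_p(X),\qquad \dot Y=\tfrac\tau2\nabla V_q(Y).$$
Both are diffeomorphic images of $a$. Set
$$\Delta=X-Y,\qquad J=\nabla_YX,\qquad j=J-\mathrm{Id},\qquad k=J^{-1}-\mathrm{Id},$$
$$A_p=\tau\nabla^2V_p(X),\quad A_q=\tau\nabla^2V_q(Y),\quad C_p=\mathrm{Id}-A_p,\quad C_q=\mathrm{Id}-A_q .$$
The matrices $C_p,C_q$ are always positive semidefinite, and so are $A_p,A_q$ in the log-concave case. Define
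$$\begin{aligned}
\mathcal H&=\tau\|j+k^\top\|^2,\\
\mathcal D&=\tau\langle j,A_pj+jC_q\rangle+\tau\langle k,A_qk+kC_p\rangle,\\
\mathcal S&=\tau\big(\|A_pj\|^2+\|jC_q\|^2+\|A_qk\|^2+\|kC_p\|^2\big),
\end{aligned}$$
and $P^2=\int\|\dot\Delta\|^2\,\mathrm dr$.

**Proposition 2.4** (Isometry). *For all $\tau\ge0$,*
$$2\|\Delta_\tau\|^2=\mathcal H(\tau)+\int_{\log\tau}^\infty\mathcal D\,\mathrm dr. \tag{1}$$
*Moreover,*
$$4P^2\le\frac12\|\Delta_0\|^2+\frac14\int\mathcal S\,\mathrm dr. \tag{2}$$

**Correlation with an optimal coupling.** Let $(\eta+D,\eta)$ be an optimal coupling of $p$ and $q$, and let $\delta=\|D\|=W_2(p,q)$. With an independent $Z\sim\nu$, define
$$w_\tau(y)=\mathbb E[D\mid\eta+\sqrt\tau Z=y],\qquad w=w_\tau(Y_\tau),\qquad Q=2\langle\dot\Delta,w\rangle .$$
The norm $\|w\|$ can be of order $\delta$ over arbitrarily many scales, so Cauchy–Schwarz does not give a uniform bound on $\int Q\,\mathrm dr$. The next result does.

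**Proposition 2.5.** *The function $Q$ tends to zero as $r\to\pm\infty$, and*
$$\int|Q-2\dot Q|\,\mathrm dr\le\delta\Big(4e^{\Theta/2}P+\Big(2\int\mathcal S\,\mathrm dr\Big)^{1/2}\Big).$$

**Couplings at each noise level.** The map $y\mapsto y+w_\tau(y)$ need not push $q_\tau$ to $p_\tau$. We repair this with errors that are summable over all scales. Let $h$ denote differential entropy.

**Proposition 2.6.** *There are functions $\chi,\zeta\ge0$ of $\tau$ with*
$$\int\chi\,\mathrm dr\le17\delta^2,\qquad\int\zeta^2\,\mathrm dr\le\tfrac94\delta^2,$$
*and for every $\tau>0$ there is a coupling $(Y'+D',Y')$ of $p_\tau$ and $q_\tau$, such that*
$$\|D'\|^2\le2\delta^2,\qquad\|\mathbb E[D'\mid Y']-w_\tau(Y')\|\le\zeta,$$
$$\tau\big(h(p_\tau)-h(q_\tau)-\langle\nabla V_q(Y'),D'\rangle\big)\le\chi .$$

## 3. Training and Inference

We record what these results give for the procedure of Schwerdtner et al. when all marginals have defect at most $\Theta$.

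**Synthetic trajectories.** On a grid $t_0<t_1<\cdots$, the procedure generates $\hat x_{t_n}=\Phi(a,t_n,1)$. By Theorem 2.1,
$$\|\hat x_{t_n}-\hat x_{t_{n'}}\|\le L(\Theta)\,W_2(\rho(t_n),\rho(t_{n'}))$$
for all pairs of times at once. Composed optimal maps have no such guarantee for distant times, because they rearrange samples along closed loops (Abdelgalil & Georgiou, 2026). If each trained map is within $\varepsilon$ of the exact one in $L^2(\nu)$, the bound increases by at most $2\varepsilon$.

**Regression targets.** The velocity is fitted to difference quotients of these trajectories. On every grid,
$$\frac12\sum_n\frac{\|\hat x_{t_{n+1}}-\hat x_{t_n}\|^2}{t_{n+1}-t_n}\le L(\Theta)^2\,\mathcal E(u_{\min}).$$
The population minimizer of the regression loss is a conditional expectation of the quotients, so it obeys the same bound.

**Physics parameters.** Theorem 2.1 does not depend on how the marginals are indexed. If $(t,\mu)\mapsto\rho(t,\mu)$ is Lipschitz in $W_2$, then the generated samples are jointly Lipschitz in $(t,\mu)$ as elements of $L^2(\nu)$. The constant grows by at most the factor $L(\Theta)$.

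## 4. Conclusions and Limitations

*Conclusions.* For log-concave populations, ordinary flow matching already selects dynamics of minimal kinetic energy up to a universal factor. High dimension and poor conditioning do not spoil this bound. Separated modes can, under every transport rule. The Lipschitz constant of the velocity admits no comparable bound, even for Gaussians.

*Limitations.* We analyze the exact flow-matching velocity and do not estimate training errors. We do not know whether Theorem 2.1 holds when only one target is log-concave, which would cover empirical measures. The best value of $L(0)$ lies between $\sqrt2$ and $14$, and the best exponential rate in $\Theta$ is also open.

## A. Details about examples

### A.1 Rotating Gaussian

For $\rho(t)=\mathcal N(0,\Sigma(t))$ we have $X_\tau=(\Sigma(t)+\tau\,\mathrm{Id})^{1/2}a$. Work in the rotating eigenbasis, and set $\sigma_1=\sqrt{1+\tau}$ and $\sigma_2=\sqrt{\varepsilon^2+\tau}$. Then
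$$\nabla u=(\sigma_1-\sigma_2)\begin{pmatrix}0&1/\sigma_2\\1/\sigma_1&0\end{pmatrix}.$$
At $\tau=0$ this gives $\|u\|^2=2(1-\varepsilon)^2$ and the Lipschitz constant $(1-\varepsilon)/\varepsilon$.

The minimal field is $Sx$, where $S\Sigma+\Sigma S=\partial_t\Sigma$. The matrix $S$ has zero diagonal and off-diagonal entries $(1-\varepsilon^2)/(1+\varepsilon^2)$. Hence $\|u_{\min}\|^2=(1-\varepsilon^2)^2/(1+\varepsilon^2)$.

Finally, $|\nabla u-\nabla u^\top|=\sqrt2(\sigma_1-\sigma_2)^2/(\sigma_1\sigma_2)$. For $\varepsilon^2\le\tau\le1/4$ this is of order $\tau^{-1/2}=s/(1-s)$.

### A.2 Gaussian mixtures

Let $p$ be the law of $\xi+\Sigma^{1/2}Z$, with $|\xi|\le R$ and $\Sigma\succeq\sigma^2\mathrm{Id}$. Put $\Sigma_\tau=\Sigma+\tau\,\mathrm{Id}$. Then
$$\nabla^2\log p_\tau(x)=\Sigma_\tau^{-1}\operatorname{Cov}(\xi\mid\xi+\Sigma_\tau^{1/2}Z=x)\,\Sigma_\tau^{-1}-\Sigma_\tau^{-1}\preceq\frac{R^2}{(\sigma^2+\tau)^2}\mathrm{Id}.$$
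Integration gives $\Theta(p)\le R^2/\sigma^2$.

## B. Proofs

### B.1 Existence and regularization

We use Tweedie's formula: for $x\sim p$,
$$\nabla^2\log p_\tau(z)=\tau^{-2}\operatorname{Cov}(x\mid x+\sqrt\tau Z=z)-\tau^{-1}\mathrm{Id}. \tag{3}$$

**Lemma B.1.** *Let $\Theta(p)\le\Theta<\infty$.*

*(i) $1+\tau\kappa_p(\tau)\le e^\Theta$ for all $\tau>0$.*

*(ii) The flow $\Phi_p(a,s)$ exists for all $a$ and $s<1$, and it pushes $\nu$ to the law of $I_s$. It converges almost everywhere and in $L^2(\nu)$ as $s\to1$.*

*(iii) There are regular measures $p^\varepsilon\to p$ in $W_2$ with $\Theta(p^\varepsilon)\le\Theta$. For $s<1$, their flows and the Jacobians of their flows converge pointwise to those of $p$.*

*Proof.* (i) Let $0<b<\tau$ and $\kappa'=\kappa_p(\tau-b)$. Suppose that $\kappa'b<1$. The posteriors of $p_{\tau-b}$ under noise of variance $b$ are then $(1/b-\kappa')$-strongly log-concave. By the Brascamp–Lieb inequality, their covariances are at most $(1/b-\kappa')^{-1}\mathrm{Id}$. Formula (3) gives $\kappa_p(\tau)\le\kappa'/(1-\kappa'b)$, that is,
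$$\kappa_p(\tau-b)\ge\big(b+1/\kappa_p(\tau)\big)^{-1}.$$
This also holds if $\kappa'b\ge1$. Integrating over $b\in(0,\tau)$ proves (i).

(ii) We have $v_p(z,s)=(\mathbb E[x\mid I_s=z]-z)/(1-s)$, where the conditional law is proportional to $e^{-|z-sx|^2/(2(1-s)^2)}p(\mathrm dx)$. Hence $v_p$ and $\nabla v_p$ are continuous on $\mathbb R^d\times[0,1)$, which gives local existence and uniqueness. By (i) and (3), $v_p$ is globally Lipschitz for $s$ in compact subsets of $(0,1)$, so solutions extend to all $s<1$.

The push-forward property is Proposition 8.1.8 of Ambrosio et al. (2005). The limit at $s=1$ exists because $\|\partial_s\Phi_p\|\le\|x-a\|$.

(iii) Let $p'\propto e^{-\varepsilon|x|^2/2}p$. Its posteriors at noise level $\tau$ are posteriors of $p$ at the level $\tilde\tau=\tau/(1+\varepsilon\tau)$. Their covariances therefore have operator norm at most
$$\tilde\tau+\tilde\tau^2\kappa_p(\tilde\tau)\le e^\Theta/\varepsilon .$$
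By (3), $\kappa_{p'}(\tau)\le(\tilde\tau/\tau)^2\kappa_p(\tilde\tau)$. Since $\mathrm d\tilde\tau=(\tilde\tau/\tau)^2\mathrm d\tau$, we get $\Theta(p')\le\Theta$.

Set $p^\varepsilon=p'*\mathcal N(0,\varepsilon\,\mathrm{Id})$. Convolution with a Gaussian of this form does not increase the defect. Formula (3) and the covariance bound show that $p^\varepsilon$ is regular.

As $\varepsilon\to0$ we have $p^\varepsilon\to p$ in $W_2$. The formula in (ii) then gives $v_{p^\varepsilon}\to v_p$ and $\nabla v_{p^\varepsilon}\to\nabla v_p$ locally uniformly on $\mathbb R^d\times[0,1)$. Continuous dependence for ordinary differential equations finishes the proof. ∎

### B.2 Proof of Proposition 2.4

*Step 1: Behavior at the endpoints.* The matrix $F=\tau^{-1/2}\nabla_aX$ solves $\dot F=-\frac12C_pF$ and tends to $\mathrm{Id}$ as $\tau\to\infty$. Regularity gives $C_p=O(1/\tau)$, so $F=\mathrm{Id}+O(1/\tau)$ uniformly in $a$. Since $\nabla^2V_p$ is bounded, $a\mapsto X_\tau$ is a bi-Lipschitz diffeomorphism, uniformly for bounded $\tau\ge0$. The same holds for $Y$.

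As $\tau\to0$, the matrices $j,k$ stay bounded and $\|\dot\Delta\|=O(\tau)$. As $\tau\to\infty$, we have $j,k=O(1/\tau)$, while $\nabla_a\Delta$ and $\nabla_a\dot\Delta$ are $O(\tau^{-1/2})$. Both $\Delta$ and $\dot\Delta$ are centered, so the Gaussian Poincaré inequality gives $\|\Delta\|^2+\|\dot\Delta\|^2=O(1/\tau)$.

Consequently $\mathcal H$, $\mathcal D$, $\mathcal S$, $\|\dot\Delta\|^2$ and $\tau\,\mathbb E\operatorname{tr}(jk)$ are all $O(\min(\tau,1/\tau))$.

*Step 2: Integration by parts.* Let $g$ be a $C^1$ vector function of $a$ with $g,\nabla_Yg\in L^2$. Then
$$\langle\nabla V_p(X),g\rangle=\mathbb E\operatorname{tr}\nabla_Xg,\qquad\langle\nabla V_q(Y),g\rangle=\mathbb E\operatorname{tr}\nabla_Yg .$$
Since $\nabla_Xg=(\nabla_Yg)J^{-1}$, subtraction gives
$$2\langle\dot\Delta,g\rangle=\tau\,\mathbb E\operatorname{tr}\big((\nabla_Yg)\,k\big). \tag{4}$$
We also have
$$\nabla_Y\Delta=j,\qquad2\nabla_Y\dot\Delta=A_pJ-A_q,\qquad jk=kj=-(j+k),\qquad Jk=-j. \tag{5}$$
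Taking $g=\Delta$ and $g=\dot\Delta$ in (4) yields
$$f:=-\frac{\mathrm d}{\mathrm dr}\|\Delta\|^2=\tau\,\mathbb E\operatorname{tr}(j+k),\qquad4\|\dot\Delta\|^2=-\tau\,\mathbb E\operatorname{tr}(A_pj+A_qk). \tag{6}$$
Expanding the square in $\mathcal H$ now gives
$$\mathcal H+2f=\tau\big(\|j\|^2+\|k\|^2\big). \tag{7}$$

*Step 3: The cancellation.* Let $\Gamma=A_p-A_q$, a symmetric matrix. From $\dot J=\frac12(A_pJ-JA_q)$ we get
$$2\,\frac{\mathrm dj}{\mathrm dr}=A_pj-jA_q+\Gamma,\qquad2\,\frac{\mathrm dk}{\mathrm dr}=A_qk-kA_p-\Gamma. \tag{8}$$
Therefore
$$\frac{\mathrm d}{\mathrm dr}\,\tau\big(\|j\|^2+\|k\|^2\big)=\mathcal D+\tau\,\mathbb E\operatorname{tr}\big(\Gamma(j-k)\big),\qquad\dot f=f+\frac\tau2\,\mathbb E\operatorname{tr}\big(\Gamma(j-k)\big). \tag{9}$$
By (7), the terms with $\Gamma$ cancel and $\dot{\mathcal H}=\mathcal D-2f$. Integration from $\log\tau$ to $\infty$ proves (1).

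*Step 4: The bound on $P$.* Since $A_p+A_q=\mathrm{Id}+A_p-C_q$,
$$2(A_pj+A_qk)=(\mathrm{Id}+A_p-C_q)(j+k)+\Gamma(j-k).$$
With (5), (6) and (9), this gives
$$4\|\dot\Delta\|^2=\tfrac12f-\dot f+\tfrac\tau2\,\mathbb E\big[\operatorname{tr}(A_pjk)-\operatorname{tr}(C_qkj)\big].$$
Insert $A_q+C_q=\mathrm{Id}$ between $j$ and $k$ in the first trace. Insert $A_p+C_p=\mathrm{Id}$ between $k$ and $j$ in the second. The mixed terms cancel, and the bracket becomes
$$\operatorname{tr}(A_pj\,A_qk)-\operatorname{tr}(jC_q\,kC_p).$$
Hence $4\|\dot\Delta\|^2\le\frac12f-\dot f+\frac14\mathcal S$. Since $\int f\,\mathrm dr=\|\Delta_0\|^2$ and $\int\dot f\,\mathrm dr=0$, we obtain (2). ∎

### B.3 Proof of Proposition 2.5

The limits of $Q$ follow from $|Q|\le2\delta\|\dot\Delta\|$ and Step 1 above.

Put $M=\nabla w_\tau(Y)$. The spatial derivatives of $w_\tau$ are conditional cumulants of $(D,\eta)$ times powers of $\tau$. They thus have moments of all orders, locally uniformly in $\tau>0$, which justifies the differentiations below.

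*Step 1: Dissipation of $w$.* Both $q_\tau$ and $q_\tau w_\tau$ solve the heat equation. Along the flow $Y$ this gives $\dot w=\frac\tau2q_\tau^{-1}\nabla\cdot(q_\tau\nabla w_\tau)$, componentwise. Hence
$$2\langle\dot w,g\rangle=-\tau\langle M,\nabla_Yg\rangle,\qquad\dot M=\nabla_Y\dot w-\tfrac12MA_q. \tag{10}$$
Taking $g=w$ and $g=\dot w$, we find
$$\frac{\mathrm d}{\mathrm dr}\|w\|^2=-\tau\|M\|^2,\qquad\frac{\mathrm d}{\mathrm dr}\,\tau\|M\|^2=\tau\langle M,MC_q\rangle-4\|\dot w\|^2 .$$
The first identity gives $\int\tau\|M\|^2\,\mathrm dr\le\delta^2$. In particular, $\tau\|M\|^2\to0$ along a sequence $\tau\to0$. By Lemma B.1(i), $C_q\preceq e^\Theta\mathrm{Id}$. The second identity then gives $4\int\|\dot w\|^2\,\mathrm dr\le e^\Theta\delta^2$.

*Step 2: An equation for $Q$.* By (4), $Q=\tau\,\mathbb E\operatorname{tr}(Mk)$. Differentiate using (8) and (10). The two terms $\operatorname{tr}(MA_qk)$ cancel. Applying (4) with $g=\dot w$ and writing $A_p=\mathrm{Id}-C_p$, we get
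$$\dot Q=\tfrac12Q+2\langle\dot\Delta,\dot w\rangle+\tfrac\tau2\,\mathbb E\operatorname{tr}(MkC_p)-\tfrac\tau2\,\mathbb E\operatorname{tr}(M\Gamma).$$
The matrix $\Gamma$ is symmetric, and by (5) it equals $2\nabla_Y\dot\Delta-A_pj$. So (10) gives
$$-\tfrac\tau2\,\mathbb E\operatorname{tr}(M\Gamma)=-\tfrac\tau2\langle M,\Gamma\rangle=2\langle\dot w,\dot\Delta\rangle+\tfrac\tau2\langle M,A_pj\rangle .$$
Altogether,
$$2\dot Q-Q=8\langle\dot\Delta,\dot w\rangle+\tau\,\mathbb E\operatorname{tr}(MkC_p)+\tau\langle M,A_pj\rangle .$$
The right-hand side is at most $8\|\dot\Delta\|\|\dot w\|+\sqrt{2\mathcal S}\,\sqrt\tau\|M\|$ in absolute value. Cauchy–Schwarz in $r$ and Step 1 finish the proof. ∎

### B.4 Proof of Proposition 2.6

We write $\mathsf I$ for mutual information and use three standard facts. In the first two, $U_\lambda=\lambda\xi+B'_\lambda$, where $B'$ is a Brownian motion independent of $(\xi,F,\mathcal G)$, and $\xi,F$ have moments of all orders.

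- *The I-MMSE formula* (Guo et al., 2005):
$$\mathsf I(\xi;U_\lambda\mid\mathcal G)=\frac12\int_0^\lambda\big(\|\xi\|^2-\|\mathbb E[\xi\mid\mathcal G,U_{\lambda'}]\|^2\big)\,\mathrm d\lambda'.$$
- *The filtering equation with Itô's isometry* (Liptser & Shiryaev, 2001, Chapter 8):
$$\partial_\lambda\|\mathbb E[F\mid\mathcal G,U_\lambda]\|^2=\|\operatorname{Cov}(F,\xi\mid\mathcal G,U_\lambda)\|^2 .$$
- *The Talagrand and logarithmic Sobolev inequalities* (see Otto & Villani, 2000): for $\gamma=\mathcal N(0,b\,\mathrm{Id})$,
$$W_2^2(\mu,\gamma)\le b^2\int|\nabla\log(\mathrm d\mu/\mathrm d\gamma)|^2\,\mathrm d\mu .$$

*Step 1: Observing position and displacement.* Let $B,B'$ be Brownian motions, independent of each other and of $(\eta,D)$. Set $\eta_b=\eta+B_b$ and $U_\lambda=\lambda D+B'_\lambda$, and define
$$D_{b,\lambda}=\mathbb E[D\mid\eta_b,U_\lambda],\qquad G_{b,\lambda}=b^{-1}\big(\eta_b-\mathbb E[\eta\mid\eta_b,U_\lambda]\big),$$
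$$m(b,\lambda)=\|D_{b,\lambda}\|^2,\qquad\iota(b,\lambda)=\|G_{b,\lambda}-G_{b,0}\|^2 .$$
Here $-G_{b,\lambda}$ is the score of $\eta_b$ conditional on $U_\lambda$. In particular, $G_{\tau,0}=\nabla V_q(\eta_\tau)$ and $D_{\tau,0}=w_\tau(\eta_\tau)$.

The posterior of $(\eta,D)$ does not change if we also condition on all $\eta_{b'}$ with $b'\ge b$ and all $U_{\lambda'}$ with $\lambda'\le\lambda$. Thus $D_{b,\lambda}$ is a martingale as $b$ decreases and $\lambda$ increases, and $G_{b,\lambda}$ is a martingale in $\lambda$.

It follows that $m\in[0,\delta^2]$ decreases in $b$ and increases in $\lambda$. For $c\ge0$ the function $b\mapsto m(b,c/b)$ is decreasing, so for $\ell\ge1$,
$$\int_0^\infty\Big[m\Big(b,\frac cb\Big)-m\Big(\ell b,\frac c{\ell b}\Big)\Big]\frac{\mathrm db}b\le\delta^2\log\ell. \tag{11}$$

The variable $\eta_b/b$ observes $\eta$ at signal-to-noise ratio $1/b$. The filtering equation, applied to each of the two observations, shows that $m$ is $C^1$ and that
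$$\partial_\lambda\iota=b^{-2}\|\operatorname{Cov}(\eta,D\mid\eta_b,U_\lambda)\|^2=-\partial_bm .$$
Moreover, $-\partial_bm(\tau,c'/\tau)\le-\frac{\mathrm d}{\mathrm d\tau}m(\tau,c'/\tau)$. Therefore
$$\int\tau^2\,\iota(\tau,c/\tau)\,\mathrm dr=\int_0^c\int_0^\infty-\partial_bm(\tau,c'/\tau)\,\mathrm d\tau\,\mathrm dc'\le c\,\delta^2. \tag{12}$$

*Step 2: The coupling.* Fix $\tau$, and put
$$b=\tau/3,\qquad U=U_{1/b},\qquad\tilde U=D+B_{2b}-B_b .$$
Then $\tilde U$ is a second observation of $D$ at ratio $1/b$, with independent noise. Conditional on $(\eta_b,U)$, the law of $\tilde U-D_{b,1/b}$ has score
$$b^{-1}\big(\mathbb E[D\mid\eta_b,U,\tilde U]-D_{b,1/b}\big)$$
relative to $\mathcal N(0,b\,\mathrm{Id})$.

Apply the third fact, and select optimal couplings measurably (Villani, 2009, Corollary 5.22). We obtain $\hat Z\sim\mathcal N(0,b\,\mathrm{Id})$, independent of $(\eta_b,U)$, such that $D'=\tilde U-\hat Z$ satisfies
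$$\|D'-D_{b,1/b}\|^2\le m(b,2/b)-m(b,1/b). \tag{13}$$
In particular, $\|D'\|^2\le2m(b,2/b)\le2\delta^2$.

Take $Z'\sim\mathcal N(0,b\,\mathrm{Id})$ independent of everything else, and set
$$Y'=\eta_b+\hat Z+Z',\qquad X'=Y'+D'=\eta_b+\tilde U+Z' .$$
Then $X'\sim p_\tau$, and $(\eta_b,U,Y')$ has the law of $(\eta_b,U,\eta_\tau)$.

Let $\hat D$ and $\hat G$ be the functions $D_{\tau,1/b}$ and $G_{\tau,1/b}$ evaluated at $(Y',U)$. We have $\|D_{b,1/b}-\hat D\|^2=m(b,1/b)-m(3b,1/b)$. Together with (13), this gives
$$\|D'-\hat D\|^2\le\zeta^2:=2\big[m(b,3/b)-m(3b,1/b)\big].$$
By (11), $\int\zeta^2\,\mathrm dr\le2\delta^2\log3\le\frac94\delta^2$. Since $\mathbb E[\hat D\mid Y']=w_\tau(Y')$, the claim about $\mathbb E[D'\mid Y']$ follows.

It remains to bound
$$h(X')-h(Y')=\big[h(X'\mid U)-h(Y'\mid U)\big]+\big[\mathsf I(X';U)-\mathsf I(Y';U)\big].$$

*Step 3: Conditional entropies.* Let $p^U$ and $q^U$ be the densities of $X'$ and $Y'$ given $U$. The noise $Z'$ is independent of $(Y'-Z',D',U)$, so
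$$\frac{p^U(x)}{q^U(y)}=\mathbb E\Big[\exp\Big(-\frac{|Z'+x-y-D'|^2-|Z'|^2}{2b}\Big)\,\Big|\,Y'=y,\,U\Big].$$
By Jensen's inequality,
$$\log\frac{q^U(y)}{p^U(x)}\le\mathbb E\Big[\frac{Z'\cdot(x-y-D')}b+\frac{|x-y-D'|^2}{2b}\,\Big|\,Y'=y,\,U\Big].$$
Evaluate at $(x,y)=(X',Y')$ and take expectations. We have $\mathbb E[Z'\mid Y',U]=b\,\hat G$ and $\langle Z',D'\rangle=0$. The quadratic term contributes $\|D'-\mathbb E[D'\mid Y',U]\|^2/b\le\zeta^2/b$. Hence
$$h(X'\mid U)-h(Y'\mid U)\le\langle\hat G,D'\rangle+\zeta^2/b. \tag{14}$$

*Step 4: Mutual informations.* Given $D$, the variable $U$ is independent of $(\eta_b,\tilde U,\eta_\tau)$. Data processing and the chain rule give
$$\mathsf I(X';U)\le\mathsf I(D;U)-\mathsf I(D;U\mid\eta_b,\tilde U),\qquad\mathsf I(Y';U)=\mathsf I(D;U)-\mathsf I(D;U\mid\eta_\tau).$$
By the I-MMSE formula and the monotonicity of $m$,
$$\begin{aligned}\tau\big[\mathsf I(X';U)-\mathsf I(Y';U)\big]&\le\frac32\int_0^1\Big[m\Big(b,\frac{1+c}b\Big)-m\Big(3b,\frac cb\Big)\Big]\mathrm dc\\&\le\chi_1:=\frac32\int_0^1\Big[m\Big(b,\frac3b\Big)-m\Big(\frac{3b}c,\frac cb\Big)\Big]\mathrm dc .\end{aligned} \tag{15}$$
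Using (11) with $\ell=3/c$, we get $\int\chi_1\,\mathrm dr\le\frac32(1+\log3)\,\delta^2$.

*Step 5: Removing the conditioning from the score.* Let $\lambda_n=3\cdot4^{-n}/\tau$, so that $\lambda_0=1/b$. Orthogonality of martingale increments gives
$$\langle\hat G-\nabla V_q(Y'),\hat D\rangle=\sum_{n\ge0}\big\langle G_{\tau,\lambda_n}-G_{\tau,\lambda_{n+1}},\,D_{\tau,\lambda_n}-D_{\tau,\lambda_{n+1}}\big\rangle .$$
Consequently $\tau\langle\hat G-\nabla V_q(Y'),D'\rangle\le\chi_2$, where
$$\chi_2=\tau\zeta\sqrt{\iota(\tau,\lambda_0)}+\tau\sum_{n\ge0}\sqrt{\iota(\tau,\lambda_n)}\,\sqrt{m(\tau,\lambda_n)-m(4\tau,\lambda_{n+1})}. \tag{16}$$
By Cauchy–Schwarz, (11) and (12),
$$\int\chi_2\,\mathrm dr\le\big(\sqrt{6\log3}+2\sqrt{3\log4}\big)\,\delta^2 .$$

By (14)–(16), the entropy inequality holds with $\chi=3\zeta^2+\chi_1+\chi_2$. Finally,
$$6\log3+\tfrac32(1+\log3)+\sqrt{6\log3}+2\sqrt{3\log4}<17 .\qquad∎$$

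### B.5 Proof of Theorem 2.1

The lower bound holds because the two maps define a coupling of $p$ and $q$.

*Step 1: Reductions.* By Lemma B.1 and Fatou's lemma, it suffices to treat regular $p,q$ and $0<s<1$. Translating a target by $z$ adds $sz$ to its flow. Both $\|\Delta_\tau\|^2$ and $W_2^2(p,q)$ split into the squared difference of the means and a centered part. We may therefore assume that $p$ and $q$ are centered. We must show that
$$N:=\sup_{\tau\ge0}\|\Delta_\tau\|\le L(\Theta)\,\delta .$$
By Appendix B.2, $N$ and $P$ are finite.

For $\tau_0>0$, the pair $(p_{\tau_0},q_{\tau_0})$ satisfies the same assumptions, and its $W_2$ distance is at most $\delta$. Its flows are $X_{\tau_0+\tau}$ and $Y_{\tau_0+\tau}$. Indeed, these solve the right equations, and after division by $\sqrt\tau$ they converge to $a$. So any bound on $\|\Delta_0\|$ that is increasing in $\delta$ and $N$ also holds for every $\|\Delta_{\tau_0}\|$.

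*Step 2: Convexity.* Let $\theta=\tau\max(\kappa_p,\kappa_q)$. Then
$$A_p,A_q\succeq-\theta\,\mathrm{Id},\qquad\int\theta\,\mathrm dr\le2\Theta,\qquad1+\theta\le e^\Theta .$$
Write $f=-2\langle\dot\Delta,\Delta\rangle=f_1+f_2$, where
$$f_1=\tau\big(h(p_\tau)-h(q_\tau)-\langle\nabla V_p(X),\Delta\rangle\big)$$
and $f_2$ is the same expression with $p$ and $q$ exchanged.

Fix $\tau$, and realize the coupling of Proposition 2.6 with $Y'=Y$. Both $X$ and $Y+D'$ have law $p_\tau$. Hence
$$0=\mathbb E\big[V_p(Y+D')-V_p(X)\big]\ge\langle\nabla V_p(X),D'-\Delta\rangle-\frac\theta{2\tau}\|D'-\Delta\|^2 .$$
Since $\tau\nabla V_p(X)=\tau\nabla V_q(Y)+2\dot\Delta$, it follows that
$$f_1\le\chi-2\langle\dot\Delta,D'\rangle+\theta\big(2\delta^2+\|\Delta\|^2\big).$$
The vector $\dot\Delta$ is a function of $Y$, so we may replace $D'$ by $\mathbb E[D'\mid Y]$. Thus
$$f_1-\theta\|\Delta\|^2\le\chi-Q+2\zeta\|\dot\Delta\|+2\theta\delta^2. \tag{17}$$
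The analogous inequality holds for $f_2$. The quantities $P$ and $\mathcal S$ are symmetric in $p$ and $q$.

*Step 3: Log-concave targets.* Here $\theta=0$, and $A_p,A_q,C_p,C_q$ all lie between $0$ and $\mathrm{Id}$. Hence $\mathcal S\le\mathcal D$. With $N_0=\|\Delta_0\|$, Proposition 2.4 gives
$$\int\mathcal S\,\mathrm dr\le2N_0^2,\qquad P\le N_0/2 .$$
Proposition 2.5 then gives $|\int Q\,\mathrm dr|\le4\delta N_0$. Integrating (17) and its analogue for $f_2$, we find
$$N_0^2=\int f\,\mathrm dr\le2\big(17\delta^2+4\delta N_0+\tfrac32\delta N_0\big)=34\delta^2+11\delta N_0 .$$
Thus $N_0\le14\delta$, and $N\le14\delta$ by Step 1.

*Step 4: General targets.* Let $\lesssim$ hide a factor $c\,e^{c\Theta}$ with universal $c$. Since $|f|\le2N\|\dot\Delta\|$ and $\int\theta^2\,\mathrm dr\lesssim1$, we have $\int\theta|f|\,\mathrm dr\lesssim NP$.

By (7), $\mathcal D\ge-\theta(\mathcal H+2f)$. So (1) gives
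$$\mathcal H(\tau)\le2N^2+\int_{\log\tau}^\infty\theta\,(\mathcal H+2|f|)\,\mathrm dr .$$
Grönwall's inequality yields $\sup\mathcal H\lesssim N^2+NP$.

Each matrix $A\in\{A_p,A_q,C_p,C_q\}$ satisfies $A^2\preceq A+\theta(1+\theta)\mathrm{Id}$. Hence
$$\mathcal S\le\mathcal D+2\theta(1+\theta)(\mathcal H+2f),$$
and (1) gives $\int\mathcal S\,\mathrm dr\lesssim N^2+NP$. By (2), $P^2\lesssim N^2+NP$. We conclude that
$$P\lesssim N,\qquad\int\mathcal S\,\mathrm dr\lesssim N^2 .$$

Let $\omega(r)=\exp(2\int_{-\infty}^r\theta\,\mathrm dr')\le e^{4\Theta}$. Integration by parts, Proposition 2.5 and $|Q|\le2\delta\|\dot\Delta\|$ give
$$\Big|\int\omega Q\,\mathrm dr\Big|=\Big|\int\omega\,(Q-2\dot Q)\,\mathrm dr-4\int\theta\omega Q\,\mathrm dr\Big|\lesssim\delta N .$$
Multiplying (17) and its analogue by $\omega$ and integrating, we obtain
$$\|\Delta_0\|^2=\int\omega\,\big(f-2\theta\|\Delta\|^2\big)\,\mathrm dr\lesssim\delta^2+\delta N .$$
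By Step 1, $N^2\lesssim\delta^2+\delta N$. Hence $N\lesssim\delta$. ∎

### B.6 Proof of Theorem 2.2

(i) By Theorem 8.3.1 of Ambrosio et al. (2005), the curve $\rho$ is absolutely continuous in $W_2$, with metric derivative $\|u_{\min}(\cdot,t)\|_{L^2(\rho(t))}$. By Theorem 2.1, $t\mapsto\Phi(\cdot,t,1)$ is absolutely continuous in the Hilbert space $L^2(\nu)$. It is therefore differentiable almost everywhere, with the stated bound on its derivative.

The bound on $u$ follows from Jensen's inequality. For a test function $\varphi$,
$$\frac{\mathrm d}{\mathrm dt}\int\varphi\,\mathrm d\rho(t)=\langle\nabla\varphi(\Phi),\partial_t\Phi\rangle=\int\nabla\varphi\cdot u\,\mathrm d\rho(t),$$
so $u$ is admissible.

(ii) For regular log-concave targets, $\mathcal D\ge0$. Translations do not change $J$, so (1) and Theorem 2.1 give
$$\tau\|j+k^\top\|^2\le2\cdot14^2\,W_2^2(p,q).$$
By Lemma B.1(iii) and Fatou's lemma, this holds for all log-concave targets.

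Take $q=\rho(t)$ and $p=\rho(t')$. Then, pointwise,
$$j+k^\top=(t'-t)(\nabla u-\nabla u^\top)+o(t'-t).$$
Divide the inequality by $(t'-t)^2$ and apply Fatou's lemma as $t'\to t$. The claim follows from $\tau^{-1/2}=s/(1-s)$ and $14\sqrt2<20$. ∎

### B.7 Proof of Theorem 2.3

The bound on the defect is in Appendix A.2. Translating each component gives $W_2(\rho(t),\rho(t'))\le R|t-t'|$, and hence $\mathcal E(u_{\min})\le\pi R^2/2$.

Since $\rho(\pi)=\rho(0)$, we have $x_\pi=x_0$. The coordinate $y_t=x_t\cdot e_t$ therefore satisfies $y_\pi=-y_0$. At every time it has the density $(2\pi)^{-1/2}e^{-(y^2+R^2)/2}\cosh(Ry)$, so
$$\mathbb P(|y_t|\le1/R)\le\frac4{\pi R}\,e^{-R^2/2}\le\frac12 .$$
With probability at least $1/2$, the path $y_t$ thus crosses the whole interval $[-1/R,1/R]$. By Cauchy–Schwarz,
$$\frac1R\le\mathbb E\int_0^\pi|\partial_ty_t|\,\mathbf 1_{\{|y_t|\le1/R\}}\,\mathrm dt\le\Big(\mathbb E\int_0^\pi|\partial_ty_t|^2\,\mathrm dt\Big)^{1/2}\Big(\frac4R\,e^{-R^2/2}\Big)^{1/2}.$$
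Finally, $|\partial_ty_t|^2\le2|\partial_tx_t|^2+2(x_t\cdot\partial_te_t)^2$, and $x_t\cdot\partial_te_t$ is standard normal. Therefore
$$\frac{e^{R^2/2}}{4R}\le2\,\mathbb E\int_0^\pi|\partial_tx_t|^2\,\mathrm dt+2\pi ,$$
which is the claim. ∎
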